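# A Short Proof of Single-Hotspot Deployment for UAV-provided Mobile Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned aerial vehicle (UAV) that sells mobile services draws on one battery for flying, hovering and serving users. Wang and Duan showed that a single such UAV maximizes its expected profit by serving only one hotspot. They assume Poisson arrivals, a common exponential valuation distribution, a plan fixed before take-off, and two monotonicity properties of the optimal energy allocation. We derive their theorem from the multinomial theorem and the triangle inequality, without either monotonicity assumption. In the same model, we obtain their threshold theorem for the service capacity from one term-by-term comparison. Finally, still for plans fixed before take-off, we extend the single-hotspot result to discrete time and to any common nonnegative valuation distribution with finite mean.

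## I. Introduction

A UAV can bring Internet access, computing or cached content to places where users gather. Its operator must choose where to fly, how to divide the remaining energy between waiting and serving, and what to charge. Wang and Duan [1] formulate these choices as a three-stage problem. Their main deployment result [1, Theorem 5.1] is that a single UAV gains nothing by touring several hotspots. Their other theorem [1, Theorem 4.1] describes the best service capacity at one hotspot.

The proof of the deployment theorem in [1, Appendix D] first reduces to two hotspots. It then separates cases according to which hotspot is more profitable and which has more users, and compares optimal capacities under several budgets. For these comparisons it assumes that the optimal hovering time increases with the budget and that the optimal capacity increases with the user occurrence rate. The capacity theorem is proved in [1, Appendix C] by separate inductions for low and high rates. We know of no simpler earlier proof of either theorem. The authors also published a journal version [2], whose proofs we have not seen, so our comparisons refer to [1].

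Our ingredients have a long history in operations research. For example, pricing a finite stock before a deadline goes back to Kincaid and Darling [3], and the closed-form profit under exponential demand appears in Gallego and van Ryzin [4]. The benefit of pooling resources is a classical theme in teletraffic theory [5]. The closest precedent for our pooling step is [1, Proposition 3.1], which states that pricing $k$ units jointly is at least as good as pricing them separately over equal subintervals. The triangle inequality is also used in [1]. Our contribution is to pool all the time and capacity of an *arbitrary* plan at the *busiest hotspot on its route*. This hotspot need not be the most profitable one, but the comparison requires no knowledge of optimal allocations.

The paper contains three results.

- *Single-hotspot deployment in one chain of inequalities (Section V-A):* For Poisson arrivals and exponential valuations, we prove the deployment theorem for any number of hotspots, with no case analysis and no monotonicity assumptions. The proof is Appendix C. It uses only the profit formula verified in Appendix A.
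- *All capacity thresholds at once (Section IV):* In the same model, we determine the rates at which each capacity is optimal. This gives the three regimes of [1], and shows that the hovering-time assumption made there cannot hold for all budgets.
- *General valuations and discrete time (Section V-B):* The single-hotspot conclusion holds in both time models whenever the hotspots share a nonnegative valuation distribution with finite mean.

## II. System Model and Problem Formulation

We use the single-UAV model of [1]. There are $M$ hotspots in the plane. Hotspot $m$ has user occurrence rate $\alpha_m>0$ and lies at distance $D_m$ from the UAV station. The distance between hotspots $m$ and $m'$ is $D_{m,m'}$. The UAV starts with energy $B_0$. A unit of flying distance or hovering time costs one unit of energy, and a unit of service capacity costs $c>0$. We discard hotspots with $D_m>B_0$ and assume that at least one remains.

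In Stage I, the UAV selects a route $H_1,\dots,H_n$, of length
$$L=D_{H_1}+\sum_{j=1}^{n-1}D_{H_j,H_{j+1}}.$$

In Stage II, it assigns to each stop $j$ a hovering time $T_j\ge0$ and an integer capacity $k_j\ge0$, subject to
$$L+\sum_{j=1}^n(T_j+ck_j)\le B_0. \tag{1}$$
A stop with $k_j=T_j=0$ is simply flown over. The route and the allocation are fixed before take-off, and together we call them a *plan*.

In Stage III, the UAV prices dynamically at each stop. Users have independent private valuations $v$ with a common distribution, and an arriving user accepts price $p$ with probability $q(p)=\Pr(v\ge p)$. Let $R_k^\alpha(T)$ be the optimal expected profit from capacity $k$ and hovering time $T$ at rate $\alpha$. The UAV seeks a plan that maximizes
$$\Psi=\sum_{j=1}^nR_{k_j}^{\alpha_{H_j}}(T_j). \tag{2}$$
This is the problem in [1, Eq. (16)], where stop $j$ receives energy $T_j+ck_j$.

Both theorems of [1] are stated in the following setting.

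**Assumption 2.1.** Time is continuous, users arrive at hotspot $m$ as a Poisson process of rate $\alpha_m$, and $q(p)=e^{-\lambda p}$ for some $\lambda>0$.

## III. Expected Profit under Dynamic Pricing in Stage III

Suppose that giving up one unit of capacity lowers the future profit by $\Delta$. The best expected gain from an arriving user is then
$$g(\Delta)=\sup_{p\ge0}q(p)(p-\Delta).$$
The continuous-time profit is specified, as in [4] and [1, Eqs. (6), (7)], by the Bellman equation
$$\frac{d}{dt}R_k^\alpha(t)=\alpha\, g\big(R_k^\alpha(t)-R_{k-1}^\alpha(t)\big),\qquad k\ge1, \tag{3}$$
with $R_k^\alpha(0)=R_0^\alpha(t)=0$. Its known solution involves the truncated exponential series
$$S_k(x)=\sum_{i=0}^k\frac{x^i}{i!}.$$

**Proposition 3.1** ([4]; also [1, Eq. (9)])**.** Under Assumption 2.1,
$$R_k^\alpha(t)=\frac1\lambda\log S_k\Big(\frac{\alpha t}{e}\Big). \tag{4}$$

Appendix A checks this formula by substitution.

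## IV. Thresholds for Energy Allocation in Stage II

Consider a hotspot of rate $\alpha>0$ at which the UAV has energy $B$. Capacity $k$ leaves hovering time $t_k=B-ck$, so the UAV maximizes $R_k^\alpha(t_k)$ over $1\le k\le K=\lfloor B/c\rfloor$. If $B\le2c$, no capacity other than $k=1$ can earn a positive profit. We therefore take $B>2c$.

**Theorem 4.1.** Let Assumption 2.1 hold and let $B>2c$. For each $2\le k\le K$ with $t_k>0$, the equation
$$\frac{\alpha}{e}\,\frac{t_k^k}{k!}=\sum_{i=1}^{k-1}\Big(\frac e\alpha\Big)^{k-1-i}\,\frac{t_{k-1}^i-t_k^i}{i!} \tag{5}$$
has a unique positive root $\alpha=\theta_k$. Put $\theta_1=0$ and $\theta_{K+1}=\infty$, and put $\theta_K=\infty$ if $t_K=0$. Then
$$\frac{2ce}{(B-2c)^2}=\theta_2<\theta_3<\dots<\theta_K,$$
and capacity $k$, with hovering time $B-ck$, is optimal if and only if $\theta_k\le\alpha\le\theta_{k+1}$. In particular:

- If $\alpha\le\theta_2$, capacity $1$ is optimal.
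- If $\theta_2<\alpha<\theta_K$, every optimal capacity lies in $\{2,\dots,K-1\}$.
- If $\alpha\ge\theta_K$, capacity $K$ is optimal.

Appendix B contains the proof. The three regimes are those of [1, Theorem 4.1], and (5) with $k=K$ is the equation for the upper threshold there.

Now fix $\alpha$ and let $B$ increase through $2c+\sqrt{2ce/\alpha}$. The optimal capacity changes from $1$ to at least $2$, so the optimal hovering time drops by at least $c$. Hence the hovering time is not an increasing function of the budget, which is a further reason to avoid that assumption in Stage I.

## V. Single-UAV Deployment in Stage I

### A. Pooling a Route at Its Busiest Hotspot

A UAV that flies straight to hotspot $m$ and serves only there can earn
$$V_m=\max_{k\in\mathbb Z,\ 0\le ck\le B_0-D_m}R_k^{\alpha_m}(B_0-D_m-ck). \tag{6}$$

**Theorem 5.1.** Under Assumption 2.1, for any number of hotspots, it is optimal to fly straight to a hotspot $m^*\in\arg\max_mV_m$ and serve no other. Moreover, every plan that gives positive time and positive capacity to each of two different stops is strictly suboptimal.

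Appendix C contains the proof, which does not use Theorem 4.1. The first assertion is [1, Theorem 5.1] with its two monotonicity assumptions removed.

Moving a whole plan to its busiest stop helps in three ways. The flight is no longer, users arrive at least as often, and capacity left unsold in one period remains available in the next.

### B. General Valuations and Discrete Time

None of these three effects depends on exponential valuations. They also occur in the discrete-time model of [1], where hovering times are integers and $\alpha\in(0,1]$ is the probability that a user appears in a slot. There (3) is replaced by
$$R_k^\alpha(t+1)=R_k^\alpha(t)+\alpha\, g\big(R_k^\alpha(t)-R_{k-1}^\alpha(t)\big), \tag{7}$$
with the same boundary values, and the hovering time in (6) is rounded down.

**Proposition 5.1.** Suppose that all hotspots share a nonnegative valuation distribution with finite mean. In both the continuous-time model (3) and the discrete-time model (7), the maximum of $\Psi$ over all plans equals $\max_mV_m$.

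Appendix D contains the proof. It follows that the search over routes and energy partitions reduces to $M$ separate one-hotspot problems.

## VI. Conclusion

We proved the single-hotspot theorem of Wang and Duan by comparing each plan with its pooled version at the busiest stop. The comparison removes two assumptions and extends to discrete time and to any common nonnegative valuation distribution with finite mean. We also obtained all capacity thresholds of the continuous-time exponential model.

Two variants lie outside this argument. If valuations differ between hotspots, the busiest stop need not offer the best demand. If the route can react to realized sales, the busiest visited stop need not be known at take-off.

## Appendix A: Proof of Proposition 3.1

The function $g$ is a supremum of affine functions with slopes in $[-1,0]$. It is therefore Lipschitz, and (3) has a unique solution. For $\Delta\ge0$, the expression $e^{-\lambda p}(p-\Delta)$ is largest at $p=\Delta+1/\lambda$, so $g(\Delta)=e^{-\lambda\Delta}/(\lambda e)$.

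The functions (4) have the required boundary values, and they satisfy $\Delta=R_k^\alpha(t)-R_{k-1}^\alpha(t)\ge0$. Since $S_k'=S_{k-1}$,
$$\frac{d}{dt}R_k^\alpha(t)=\frac{\alpha}{\lambda e}\,\frac{S_{k-1}(\alpha t/e)}{S_k(\alpha t/e)}=\frac{\alpha}{\lambda e}\,e^{-\lambda\Delta}=\alpha g(\Delta).\qquad\blacksquare$$

## Appendix B: Proof of Theorem 4.1

By (4), we must maximize $Q_k=S_k(\alpha t_k/e)$. Let $k\ge2$ and $t_k>0$, and put $x=\alpha t_k/e$. Since $t_{k-1}=t_k+c$,
$$Q_k-Q_{k-1}=\frac{x^k}{k!}-\sum_{i=1}^{k-1}\frac{x^i}{i!}\Big[\Big(1+\frac c{t_k}\Big)^i-1\Big]=\frac{x^k}{k!}\big(1-G_k(\alpha)\big), \tag{8}$$
where the substitution $j=k-i$ gives
$$G_k(\alpha)=\sum_{j=1}^{k-1}\frac{k!}{(k-j)!}\Big(\frac{e}{\alpha t_k}\Big)^j\Big[\Big(1+\frac c{t_k}\Big)^{k-j}-1\Big].$$

As a function of $\alpha>0$, $G_k$ decreases continuously and strictly from $\infty$ to $0$. Thus it equals $1$ at a unique point $\theta_k$, and
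$$Q_k-Q_{k-1}\ \text{ has the sign of }\ \alpha-\theta_k. \tag{9}$$
Multiplying (8) by $(e/\alpha)^{k-1}$ shows that $\theta_k$ is the unique positive root of (5). The formula for $\theta_2$ follows from $G_2(\alpha)=2ce/(\alpha t_2^2)$. If $t_K=0$, then $Q_K=1<Q_{K-1}$, so (9) also holds with $\theta_K=\infty$.

Now replace $k$ by $k+1$, where $t_{k+1}>0$. Because $t_{k+1}<t_k$, all three positive factors in the $j$th term of $G_k$ increase, and the sum gains one more positive term. Hence $G_{k+1}>G_k$, and so $\theta_{k+1}>\theta_k$.

If $\theta_k\le\alpha\le\theta_{k+1}$, this ordering and (9) give $Q_1\le\dots\le Q_k\ge\dots\ge Q_K$, so $k$ is optimal. If $\alpha<\theta_k$, capacity $k-1$ is strictly better. If $\alpha>\theta_{k+1}$, capacity $k+1$ is strictly better. $\blacksquare$

## Appendix C: Proof of Theorem 5.1

Take any plan, and put $k=\sum_jk_j$ and $x_j=\alpha_{H_j}T_j/e$. By the multinomial theorem,
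$$S_k(x_1+\dots+x_n)=\sum_{\substack{i_1,\dots,i_n\ge0\\ i_1+\dots+i_n\le k}}\ \prod_{j=1}^n\frac{x_j^{i_j}}{i_j!}\ \ge\ \prod_{j=1}^nS_{k_j}(x_j), \tag{10}$$
because the right-hand side consists of those terms in which $i_j\le k_j$ for every $j$.

Let $h$ be a hotspot of largest rate on the route. The triangle inequality gives $D_h\le L$, so (1) implies
$$0\le\sum_jT_j\le B_0-D_h-ck. \tag{11}$$
Using (4), (10), (11) and the fact that $S_k$ is nondecreasing on $[0,\infty)$, we obtain
$$e^{\lambda\Psi}=\prod_jS_{k_j}(x_j)\le S_k\Big(\sum_jx_j\Big)\le S_k\Big(\frac{\alpha_h(B_0-D_h-ck)}{e}\Big)\le e^{\lambda V_h}\le e^{\lambda V_{m^*}}.$$
Serving $m^*$ alone earns $V_{m^*}$ and is therefore optimal.

If two stops $a\ne b$ each have positive time and capacity, then $k_a+1\le k$. The positive term $x_a^{k_a+1}/(k_a+1)!$ then occurs in the sum in (10) but not on its right-hand side, so $\Psi<V_{m^*}$. $\blacksquare$

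## Appendix D: Proof of Proposition 5.1

It suffices to show that $R_k^\alpha(t)$ is nondecreasing in $t$ and $\alpha$, and that
$$R_k^\alpha(t)+R_l^\alpha(s)\le R_{k+l}^\alpha(t+s). \tag{12}$$
Indeed, with $h$ and $k$ as in Appendix C, these properties and (11) give
$$\Psi\le\sum_jR_{k_j}^{\alpha_h}(T_j)\le R_k^{\alpha_h}\Big(\sum_jT_j\Big)\le V_h,$$
and every $V_m$ is attained by a plan.

The function $g$ is finite because $p\,q(p)\le\mathbb E[v]$. It is nonnegative because we may take $p\ge\max(\Delta,0)$, and it is Lipschitz as in Appendix A.

*Discrete time.* Recursion (7) reads $R_k^\alpha(t+1)=U_\alpha\big(R_k^\alpha(t),R_{k-1}^\alpha(t)\big)$, where
$$U_\alpha(u,w)=u+\alpha g(u-w)=\sup_{p\ge0}\big\{(1-\alpha q(p))\,u+\alpha q(p)(p+w)\big\}.$$
The first expression shows that $U_\alpha(u,w)\ge u$, that $U_\alpha$ is nondecreasing in $\alpha$, and that $U_\alpha(u+C,w+C)=U_\alpha(u,w)+C$. The second shows that $U_\alpha$ is nondecreasing in $u$ and $w$. Hence $R_k^\alpha(t)$ is nondecreasing in $t$ and, by induction on $t$, in $k$ and $\alpha$.

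Fix $\alpha$, $l$ and $s$, omit the superscript, and put $C=R_l(s)$. If $t=0$ or $k=0$, (12) follows from monotonicity. For $t,k\ge1$, induction on $t$ gives
$$\begin{aligned}
R_k(t)+C&=U_\alpha\big(R_k(t-1)+C,\ R_{k-1}(t-1)+C\big)\\
&\le U_\alpha\big(R_{k+l}(t+s-1),\ R_{k+l-1}(t+s-1)\big)=R_{k+l}(t+s).
\end{aligned}$$

*Continuous time.* For small $\varepsilon>0$, recursion (7) with arrival probability $\alpha\varepsilon$ is Euler's method with step $\varepsilon$ for (3). Up to any fixed capacity, (3) is a finite system with a globally Lipschitz right-hand side. The discrete value after $\lfloor t/\varepsilon\rfloor$ steps therefore converges to the continuous value $R_k^\alpha(t)$ as $\varepsilon\to0$. Monotonicity passes to the limit. So does (12), since $\lfloor t/\varepsilon\rfloor+\lfloor s/\varepsilon\rfloor\le\lfloor(t+s)/\varepsilon\rfloor$. $\blacksquare$
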